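# Large time steps for multi-phase Allen-Cahn systems: Convergence past singularities and the sharp step size condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the implicit Euler scheme, in its minimizing form, for the vector-valued Allen-Cahn variational inequality on a flat torus, with or without volume constraints. The dimension and the number of phases are arbitrary. The obstacle potential is any $C^2$ function on the Gibbs simplex which vanishes exactly at the pure phases and grows linearly away from them. Let $\varepsilon$ be the interface width and $\tau$ the time step. For $\varepsilon^2\ll\tau\ll\varepsilon$ we show that the discrete solutions converge along subsequences to a weak solution of multi-phase mean curvature flow. This holds for all times, and convergence of the energies is not assumed. The limit is a Brakke flow with quantized density or, under volume constraints, a volume preserving $L^2$-flow. The condition $\tau\ll\varepsilon$ is sharp: without it convergence fails for suitable smooth data. As a by-product we obtain weak solutions for all surface tensions satisfying the strict triangle inequality.

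**Key words:** Allen-Cahn systems, multi-obstacle potential, non-local constraints, implicit Euler scheme, minimizing movements, multi-phase mean curvature flow.

**AMS subject classification.** 35K55, 49Q20, 53E10, 65M12, 82C24

## 1 Introduction

Phase field models of Allen-Cahn type [3] replace the moving boundaries between grains or bubbles by layers whose thickness is of order $\varepsilon$. For $N\ge2$ phases the order parameter takes values in the Gibbs simplex
$$G:=\Big\{\zeta\in\mathbb R^N \;\Big|\; \zeta_i\ge0,\ \textstyle\sum_i\zeta_i=1\Big\},$$
whose vertices $p^1,\dots,p^N$ are the pure phases. On the torus $\Omega=\mathbb R^d/\mathbb Z^d$, $d\ge2$, we consider the energy
$$E(u):=\int_\Omega e(u)\,dx,\qquad e(u):=\tfrac\varepsilon2|\nabla u|^2+\tfrac1\varepsilon W(u),$$
for $u\in\mathcal G:=H^1(\Omega;G)$. We assume throughout that, for some $c>0$,
$$W\in C^2(G),\qquad W(p^i)=0,\qquad W(\zeta)\ge c\min_i|\zeta-p^i|. \tag{1}$$
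This covers the multi-obstacle potentials $W(\zeta)=\frac12(1-\zeta\cdot A\zeta)$ with $A$ symmetric, $a_{ii}=1$ and $a_{ij}<1$ for $i\neq j$. It also allows additional terms $M\zeta_i\zeta_j\zeta_k$ with $M\ge0$ and distinct $i,j,k$, compare [16].

To prescribe the volumes we fix $m\in G$ with all $m_i>0$ and set $\mathcal G^m:=\{u\in\mathcal G\mid\int_\Omega u=m\}$. The symbol $\mathcal K$ stands for either $\mathcal G$ or $\mathcal G^m$, and $\|\cdot\|$ is the $L^2$-norm. The implicit Euler scheme reads:

$(\mathbf P^\tau)$ *Given $u^{n-1}\in\mathcal K$ find a minimizer $u^n\in\mathcal K$ of*
$$E(u)+\tfrac{\varepsilon}{2\tau}\|u-u^{n-1}\|^2 .$$

This is problem (42) of Blank, Garcke, Sarbu and Styles [8], who solve its Euler-Lagrange inequality by a primal-dual active set method. Convexity of the functional is guaranteed only if $\tau$ is at most a certain multiple of $\varepsilon^2$, and their convergence theorem is stated in that range. They argue that larger steps are admissible once the interfaces are well developed, and they compute accurate solutions with $\tau\approx2.5\,\varepsilon^2$. We ask how large $\tau$ may be if the scheme is to follow the geometric evolution.

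To describe that evolution we introduce the surface tensions
$$\sigma_{ij}:=\inf\Big\{\int_0^1\sqrt{2W(\gamma)}\,|\gamma'| \;\Big|\; \gamma\in C^1([0,1];G),\ \gamma(0)=p^i,\ \gamma(1)=p^j\Big\}.$$
Let $\sigma_*:=\min_{i\ne j}\sigma_{ij}>0$, and let $\Sigma$ be the discrete set of all finite sums of the $\sigma_{ij}$, including $0$. A *partition* is a $BV$ map $\chi$ with values in $\{p^1,\dots,p^N\}$. Its energy measure is
$$\mu_\chi:=\sum_{i<j}\sigma_{ij}\,\mathcal H^{d-1}\llcorner\big(\partial^*\{\chi_i=1\}\cap\partial^*\{\chi_j=1\}\big).$$
With $S:=\{a\in\mathbb R^N\mid\sum_ia_i=0\}$ and $d\mu:=d\mu_t\,dt$, the limit problem is as follows.

$(\mathbf P_0)$ *Find partitions $\chi(t)$ and finite measures $\mu_t\ge\mu_{\chi(t)}$, $t\ge0$, with these properties.*

*i) $\chi\in C^{1/2}([0,\infty);L^1(\Omega))$. If $\mathcal K=\mathcal G^m$, then $\int_\Omega\chi(t)=m$.*

*ii) For almost all $t$, $\mu_t$ is the weight of a rectifiable $(d-1)$-varifold $V_t$ with density in $\Sigma\setminus\{0\}$. Its first variation is $\delta V_t(\xi)=-\int H\cdot\xi\,d\mu_t$, where $H$ is normal and belongs to $L^2(\mu)$ on bounded time intervals.*

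*iii) There are a normal field $v\in L^2(\mu)$ and $\lambda\in L^2_{loc}([0,\infty);S)$, with $\lambda=0$ if $\mathcal K=\mathcal G$, such that*
$$v\,\mu_t=H\mu_t-\sum_i\lambda_i\nabla\chi_i\quad\text{for almost all }t, \tag{2}$$
$$\partial_t\chi_i+v\cdot\nabla\chi_i=0, \tag{3}$$
$$\Big|\int(\partial_t\phi+\nabla\phi\cdot v)\,d\mu\Big|\le C_T\|\phi\|_\infty\quad\text{for all }\phi\in C^2_c(\Omega\times(0,T)). \tag{4}$$

*iv) For all $0\le t_1<t_2$,*
$$\mu_{t_2}(\Omega)+\int_{t_1}^{t_2}\!\!\int|v|^2\,d\mu_t\,dt\le\mu_{t_1}(\Omega). \tag{5}$$

*v) If $\mathcal K=\mathcal G$, then for all $0\le t_1<t_2$ and all non-negative $\phi\in C^2(\Omega\times[0,\infty))$,*
$$\int\phi\,d\mu_t\Big|_{t=t_1}^{t=t_2}\le\int_{t_1}^{t_2}\!\!\int\big(-\phi|H|^2+\nabla\phi\cdot H+\partial_t\phi\big)\,d\mu_t\,dt. \tag{6}$$

On a single interface with normal $\nu$ pointing from phase $i$ to phase $j$, equation (2) says $\sigma_{ij}v=\sigma_{ij}H+(\lambda_i-\lambda_j)\nu$. The absence of a singular part in $\delta V_t$ is the weak form of the angle condition at junctions. Inequality (6) is Brakke's, and (4) defines the $L^2$-flows of Mugnai and Röger [25]. Property i) prevents the phases from disappearing suddenly.

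We prove that, for initial data of bounded energy, solutions of $(\mathbf P^\tau)$ converge along subsequences to a solution of $(\mathbf P_0)$ whenever
$$\tau/\varepsilon^2\to\infty\qquad\text{and}\qquad\tau/\varepsilon\to0. \tag{7}$$
We also prove that the second condition is necessary. Among time steps $\tau\gg\varepsilon^2$, the scheme is therefore correct for all data if and only if $\tau\ll\varepsilon$. The results concern global minimizers in $(\mathbf P^\tau)$ and involve no discretization in space. Steps $\tau=O(\varepsilon^2)$ are not covered.

For two phases, Nochetto and Verdi [26] proved convergence past singularities of a fully discrete scheme with $\tau=o(\varepsilon^3)$, provided no fattening occurs. The work closest to ours on large steps is that of Cheng, Li, Promislow and Wetton [11]. They treat the scalar equation by formal asymptotics for smooth interfaces, and rigorously for radial ones. Selecting the implicit step by minimization is advocated in [29]. Convex-concave splitting behaves quite differently and slows the interfaces down [14].

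For the time-continuous scalar equation, convergence to a Brakke flow is due to Ilmanen [17]. For systems, Laux and Simon [20] assume convergence of the energies, and Fischer and Marveggio [15] assume a classical limit flow. Laux and Takasao [21] obtain a Brakke flow unconditionally for a specially constructed $\varepsilon$-dependent potential. For general smooth potentials equipartition of energy may fail, see the planar results in [7, 12]. Multi-phase Brakke flows with equal surface tensions were constructed by Kim and Tonegawa [18], see also [27]. Two-phase volume preserving $L^2$-flows in all dimensions were constructed by Takasao [28]. We know of no earlier unconditional convergence result for $(\mathbf P^\tau)$ in the range (7).

The two conditions in (7) play different roles. The first makes every $u^n$ an almost minimizer of $E$ on the length $\tau/\varepsilon\gg\varepsilon$, which restores equipartition for every potential (1). Local minimality on a small scale is also exploited in [4, 18, 23]. The second condition allows us to localize the minimality of $u^n$ with a total error of order $\tau/\varepsilon$.

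The plan of the paper is as follows. Section 2 collects estimates for one time step. In Section 3 we show that limits of time steps are rectifiable and have quantized density. Section 4 contains the convergence theorem. In Section 5 we prove its sharpness and realize general surface tensions.

## 2 Analysis of a single time step

### 2.1 Notation

We fix an energy bound $E_0$. Constants $c,C>0$ depend only on $d$, $N$, $W$, $E_0$ and, if $\mathcal K=\mathcal G^m$, on a positive lower bound for the $m_i$.

Let $w\in\mathcal K$ with $E(w)\le E_0$. A *step of length $s$ from $w$* is a minimizer $u\in\mathcal K$ of $E(u)+\frac\varepsilon{2s}\|u-w\|^2$. Steps exist by the direct method. With $\dot u:=(u-w)/s$ they satisfy
$$E(u)+\tfrac s2\,\varepsilon\|\dot u\|^2\le E(w). \tag{8}$$
We always assume that $\varepsilon$ and $\varepsilon^2/s$ are smaller than a suitable constant $c$. We set
$$\ell:=\min(s/\varepsilon,1),\qquad \mathcal D:=\{x\mid u(x)\notin\{p^1,\dots,p^N\}\},\qquad \mathbf T(u):=e(u)I-\varepsilon\sum_i\nabla u_i\otimes\nabla u_i.$$
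Thus $\mathcal D$ is the diffuse interface, and $e(u)=0$ almost everywhere outside $\mathcal D$. We write $\partial_\xi u=\sum_k\xi_k\partial_ku$ and $E(u;O)=\int_Oe(u)$.

### 2.2 Lagrange multipliers and the diffuse interface

The first lemma is a diffuse version of the usual volume-fixing variations, compare [9, 24].

**Lemma 2.1** *Let $z\in\mathcal G$ with $E(z)\le E_0$, and assume that $y:=\int_\Omega z-m$ satisfies $|y|\le c$.*

*i) There are smooth vector fields $\xi_a$, linear in $a\in S$, with $\|\xi_a\|_{C^1}\le C|a|$ and $a\cdot\int z\operatorname{div}\xi_a\ge c|a|^2$.*

*ii) There is a diffeomorphism $\Psi$ of $\Omega$ with $z\circ\Psi\in\mathcal G^m$ and $E(z\circ\Psi)\le E(z)+C|y|$. For $f\in H^1(\Omega)$ and $q=1,2$ it satisfies*
$$\|f\circ\Psi\|_{L^q}\le2\|f\|_{L^q},\qquad\|f\circ\Psi-f\|_{L^q}\le C|y|\,\|\nabla f\|_{L^q}.$$

**Proof:** By (1) we have $\int z_i(1-z_i)\le C\varepsilon$. The function $z_i^2(3-2z_i)$ is bounded in $W^{1,1}$ by $C$ and lies within $C\varepsilon$ of $z_i$ in $L^1$. Hence a mollification $z^h$ at scale $h$ satisfies $\|z^h-z\|_{L^1}\le C(h+\varepsilon)$. Put $\xi_a:=\nabla\Delta^{-1}\big(a\cdot(z^h-\int z)\big)$. Then
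$$a\cdot\int z\operatorname{div}\xi_a=\sum_im_ia_i^2-\Big(\sum_im_ia_i\Big)^2+O(h+\varepsilon+|y|)\,|a|^2 .$$
The main term is at least $|a|^2\min_im_i$ for $a\in S$. Fixing $h$ small gives i).

For small $a$ let $\Psi_a:=(\mathrm{id}+\xi_a)^{-1}$. The map
$$a\mapsto\int z\circ\Psi_a-\int z=\int z\,\big(\det(I+\nabla\xi_a)-1\big)$$
is a polynomial from $S$ to $S$ with bounded coefficients. By i) its derivative at $0$ is uniformly invertible. So it takes the value $-y$ at some $a$ with $|a|\le C|y|$. The estimates in ii) follow by a change of variables. □

When $\mathcal K=\mathcal G$, references to Lemma 2.1 ii) mean $\Psi=\mathrm{id}$.

**Lemma 2.2** *For every step $u$ there is $\lambda\in S$, with $\lambda=0$ if $\mathcal K=\mathcal G$, such that $g:=DW(u)+\varepsilon^2\dot u-\varepsilon\lambda$ satisfies*
$$\int\varepsilon^2\nabla u:\nabla(z-u)+g\cdot(z-u)\ge0\qquad\text{for all }z\in\mathcal G. \tag{9}$$
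*Moreover, for all smooth vector fields $\xi$,*
$$\int\mathbf T(u):\nabla\xi=\int(\varepsilon\dot u-\lambda)\cdot\partial_\xi u, \tag{10}$$
*and*
$$|\lambda|\le C(1+\sqrt\varepsilon\|\dot u\|),\qquad|\nabla u|\le C/\varepsilon. \tag{11}$$

**Proof:** Let $L$ be the derivative at $u$ of the minimized functional. Then $L(z-u)\ge0$ on $\mathcal K$. In the constrained case consider the convex function
$$y\mapsto\inf\Big\{L(z-u)\;\Big|\;z\in\mathcal G,\ \int z=y\Big\}$$
on $G$. It vanishes at the relative interior point $m$, so it has a subgradient $\lambda\in S$ there. This gives (9).

The function $z=e^{t\Delta}u$ lies in $\mathcal G$, and Fourier expansion shows $\int\nabla u:\nabla(u-z)\ge t^{-1}\|u-z\|^2$. Hence (9) yields $\varepsilon^2\|u-z\|\le t\|g\|$, and $u\in H^2$.

Now (9) holds pointwise. It implies that, at almost every $x$, the numbers $g_i-\varepsilon^2\Delta u_i$ agree for all $i$ in $\mathcal I(x):=\{i\mid u_i(x)>0\}$. Almost everywhere on $\{u_i=0\}$ both $\nabla u_i$ and $\Delta u_i$ vanish. As $\sum_iu_i=1$, we obtain
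$$\varepsilon^2\Delta u_i=g_i-\frac1{|\mathcal I|}\sum_{j\in\mathcal I}g_j\qquad\text{for }i\in\mathcal I, \tag{12}$$
and $(g-\varepsilon^2\Delta u)\cdot\partial_\xi u=0$. Integrating the latter identity by parts gives (10).

The choice $\xi=\xi_\lambda$ from Lemma 2.1 bounds $\lambda$. By (8) it follows that
$$|g-DW(u)|\le C(\varepsilon+\varepsilon/\sqrt s). \tag{13}$$
Hence $|\Delta u|\le C/\varepsilon^2$, and the gradient bound follows from interior estimates. □

**Lemma 2.3** *There is $C_1\ge1$ such that the following holds for $h:=C_1\varepsilon$. If $u(x)\ne p^i$, then $B_h(x)$ contains a ball of radius $c\varepsilon$ on which $1-u_i\ge c$. If $x\in\mathcal D$, then $B_h(x)$ contains a ball of radius $c\varepsilon$ on which $W(u)\ge c$. Consequently, for Borel functions $f\ge0$,*
$$\int_{\mathcal D}f\le C\varepsilon\int\big(\sup_{B_h(y)}f\big)\,e(u)(y)\,dy. \tag{14}$$
*In particular $|\mathcal D|\le C\varepsilon$ and $\|\nabla u\|_{L^1}\le C$.*

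**Proof:** By (1) we have $\partial_jW(p^i)-\partial_iW(p^i)\ge c$ for $j\ne i$. Let $q:=1-u_i$. By (12) and (13) there is $q_0\in(0,\frac14)$ such that $\varepsilon^2\Delta q\ge c$ on $\{0<q<q_0\}$.

Suppose $0<q(x)<q_0$. The function $q-c|\cdot-x|^2/(2d\varepsilon^2)$ is subharmonic on $\{0<q<q_0\}$ and positive at $x$. It is non-positive where $q=0$, and also on the part of $\partial B_{C\varepsilon}(x)$ where $q\le q_0$. By the maximum principle $q$ takes the value $q_0$ in $\overline B_{C\varepsilon}(x)$. At such a point $u$ has distance at least $c$ from all vertices.

Together with the gradient bound this proves the first two claims; the remaining cases are immediate from that bound. For $x\in\mathcal D$ we obtain $E(u;B_h(x))\ge c\varepsilon^{d-1}$, and (14) follows from Fubini's theorem. □

### 2.3 Almost minimality and localization

The density estimates below follow the scheme of Caffarelli and Córdoba [10].

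**Lemma 2.4** *Every step satisfies*
$$E(u)\le E(z)+\tfrac C\ell\|z-u\|_{L^1}\qquad\text{for all }z\in\mathcal G. \tag{15}$$
*Let $C\varepsilon\le r\le c\ell$. Then $E(u;B_r(x))\le Cr^{d-1}$ for all $x$. If $x\in\mathcal D$, then for every $i$*
$$|B_r(x)\cap\{u\ne p^i\}|\ge cr^d,\qquad E(u;B_r(x))\ge cr^{d-1}. \tag{16}$$

**Proof:** For (15) we may assume $E(z)\le E(u)$ and $\|z-u\|_{L^1}\le c$. Lemma 2.1 gives a competitor $\tilde z=z\circ\Psi$. Since $\|\nabla u\|_{L^1}\le C$, it satisfies $\|\tilde z-u\|_{L^1}\le C\|z-u\|_{L^1}$. Comparing $u$ with $\tilde z$ proves (15).

Let $a(r):=|B_r(x)\cap\{u\ne p^i\}|$. Let $\eta$ be a cut-off function with $\eta=1$ on $B_r(x)$, support in $B_{r+\varepsilon}(x)$ and $|\nabla\eta|\le C/\varepsilon$. Using $z=u+\eta(p^i-u)$ in (15) we find
$$E(u;B_r(x))\le\tfrac C\varepsilon\big(a(r+\varepsilon)-a(r)\big)+\tfrac C\ell\,a(r+\varepsilon). \tag{17}$$
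This gives the upper bound.

Lemma 2.3 and Fubini's theorem give $a(r-h)\le C\int_{B_r(x)}(1-u_i)^{d/(d-1)}$. We apply the Sobolev inequality to $\eta(1-u_i)$. By (11) and (14),
$$\int_{B_r(x)}|\nabla u|\le\tfrac C\varepsilon|\mathcal D\cap B_r(x)|\le CE(u;B_{r+h}(x)). \tag{18}$$
Combining this with (17), we obtain for $a_k:=a(3kh)$
$$a_k^{1-1/d}\le\tfrac Ch(a_{k+1}-a_k)+\tfrac C\ell\,a_{k+1}.$$
As long as $kh\le c\ell$ the last term can be absorbed, so that $a_{k+1}-a_k\ge ch\,a_k^{1-1/d}$. For $x\in\mathcal D$ we have $a_1\ge ch^d$, and hence $a_k\ge c(kh)^d$. This is the first inequality in (16).

Consequently either $\mathcal D$, or each of two different pure phases, fills a fixed fraction of $B_{r/2}(x)$. In the first case the energy bound follows from (18). In the second it follows from (18) and Poincaré's inequality. □

The next lemma is the basis of all local energy inequalities in this paper. A single cut-off between two maps would produce an error of order $\varepsilon^{-1}\|z-u\|^2$. Averaging thin cut-offs over the level sets of the weight gains a factor $\varepsilon$.

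Fix a smooth non-decreasing function $\beta$ with $\beta=0$ on $(-\infty,0]$ and $\beta=1$ on $[1,\infty)$. For $\phi\in C^2(\Omega)$ with $\phi\ge0$ and for $b>0$ set
$$\eta_b:=\beta\Big(\frac{\phi-b}\varepsilon\Big),\qquad\phi_\varepsilon:=\int_0^\infty\eta_b\,db=\varepsilon\int_0^{\phi/\varepsilon}\beta .$$
Then $|\phi_\varepsilon-\phi|\le\varepsilon$ and $|\nabla\phi_\varepsilon|\le|\nabla\phi|$. If $\phi\ge\varepsilon$, then $\phi-\phi_\varepsilon$ is a constant. After adding this constant to $\phi$ beforehand, we may thus use $\phi$ itself in place of $\phi_\varepsilon$.

**Lemma 2.5** *Let $u,z\in\mathcal G$ be arbitrary, and let $z_b:=u+\eta_b(z-u)\in\mathcal G$. Then*
$$\int_0^\infty\big(E(z_b)-E(u)\big)\,db\le\int\phi_\varepsilon\big(e(z)-e(u)\big)+\varepsilon\int(z-u)\cdot\partial_{\nabla\phi_\varepsilon}u+C_\phi\|z-u\|^2, \tag{19}$$
*where $C_\phi$ depends only on $d$, $W$ and $\|\phi\|_{C^2}$. The same holds on a ball if $\phi$ has compact support in it.*

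**Proof:** Write $\eta=\eta_b$ and $\delta=z-u$. We have $\nabla z_b=(1-\eta)\nabla u+\eta\nabla z+\delta\otimes\nabla\eta$. Using the convexity of $|\cdot|^2$ and $W\in C^2$ we get
$$e(z_b)-e(u)\le\eta\big(e(z)-e(u)\big)+\varepsilon\,\delta\cdot\partial_{\nabla\eta}u+\tfrac\varepsilon4\nabla\eta^2\cdot\nabla|\delta|^2+\tfrac\varepsilon2|\nabla\eta|^2|\delta|^2+\tfrac C\varepsilon\eta(1-\eta)|\delta|^2 .$$
After an integration by parts the last three terms contribute
$$\int\Big(-\tfrac\varepsilon2\eta\Delta\eta+\tfrac C\varepsilon\eta(1-\eta)\Big)|\delta|^2\le\frac{C_\phi}\varepsilon\int_{\{b<\phi<b+\varepsilon\}}|\delta|^2 .$$
Integration with respect to $b$ gives (19). □

## 3 Limits of time steps

We use Baldo's theorem [6] in the following form. Let $O$ be an interval, a ball or $\Omega$, and let $\varepsilon\to0$.

- **(B1)** Sequences $z_\varepsilon\in H^1(O;G)$ of bounded energy have subsequences converging in $L^1$ to a partition $\chi$.
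- **(B2)** Along such a subsequence, $\liminf\int\phi\sqrt{2W(z_\varepsilon)}|\nabla z_\varepsilon|\ge\int\phi\,d\mu_\chi$ for all continuous $\phi\ge0$.
- **(B3)** Every partition $\chi$ is the $L^1$-limit of a recovery sequence, that is, one with $E(z_\varepsilon;O)\to\mu_\chi(O)$.

The constraint to $G$ is harmless here. If $\Pi$ is the projection onto $G$, one applies the theorem to $W(\Pi\zeta)+|\zeta-\Pi\zeta|^2$ and notes that composition with $\Pi$ increases neither energies nor lengths.

To a step $u$ we associate the varifold
$$V_u(f):=\int e(u)\sum_i\frac{|\nabla u_i|^2}{|\nabla u|^2}\,f(x,\nabla u_i^\perp)\,dx,$$
where a fixed plane is used at points with $\nabla u=0$. Its weight is $e(u)\,dx$. Let $P(x)$ be the corresponding mean of $\nu\otimes\nu$ over the unit normals. Then $\delta V_u(\xi)=\int e(u)(I-P):\nabla\xi$ and
$$|\mathbf T(u)-e(u)(I-P)|\le\kappa:=\big|\tfrac\varepsilon2|\nabla u|^2-\tfrac1\varepsilon W(u)\big|. \tag{20}$$
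For a unit vector $n$ and $r:=\sqrt s$ we define the tilt and the quantization defect by
$$\vartheta_n:=e(u)(1-n\cdot Pn),\qquad q_n(x):=\frac1r\operatorname{dist}\Big(\int_0^re(u)(x+tn)\,dt,\ \Sigma\Big).$$
Note that $\varepsilon|\nabla u-\partial_nu\otimes n|^2\le2\vartheta_n$.

For the rest of this section $u_k$ is a sequence of steps with
$$\varepsilon_k\to0,\qquad s_k\to0,\qquad s_k/\varepsilon_k^2\to\infty. \tag{21}$$
Then $\varepsilon_k\ll r_k\ll\ell_k$. We write $\mu_k:=e(u_k)\,dx$, extend all functions periodically, and denote by $O^\rho$ the $\rho$-neighbourhood of a set $O$.

**Lemma 3.1** *For every $\delta>0$ there is $C_\delta$ such that, for all large $k$, all open sets $O$ and all unit vectors $n$,*
$$\int_O\kappa\le\delta\mu_k(O^{4r_k}),\qquad\int_Oq_n\le\delta\mu_k(O^{4r_k})+C_\delta\int_{O^{4r_k}}\vartheta_n. \tag{22}$$

**Proof:** Let $x_k$ be arbitrary points and $\hat u_k(x):=u_k(x_k+r_kx)$. We measure the energy of $\hat u_k$ with the parameter $\hat\varepsilon_k=\varepsilon_k/r_k\to0$. By Lemma 2.4 it is bounded on $B_4$. So a subsequence converges to a partition $\chi$, and we choose a recovery sequence $z_k$ for $\chi$ on $B_4$.

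By (15), modifications of $\hat u_k$ with compact support in $B_4$ lower its energy by at most $Cr_k/\ell_k\to0$. We apply (19) to $\hat u_k$, $z_k$ and $0\le\phi\in C_c^2(B_4)$. The last two terms in (19) tend to zero, and therefore
$$\limsup\int\phi\,e(\hat u_k)\le\int\phi\,d\mu_\chi .$$
Together with (B2) this shows that $e(\hat u_k)\,dx\rightharpoonup\mu_\chi$, and that
$$\sqrt{\hat\varepsilon_k/2}\,|\nabla\hat u_k|-\sqrt{W(\hat u_k)/\hat\varepsilon_k}\to0\quad\text{in }L^2_{loc}(B_4),$$
as in [22]. Since the $x_k$ were arbitrary,
$$\sup_x\ r_k^{1-d}\int_{B_{r_k}(x)}\kappa\to0. \tag{23}$$

Next we claim that for each $\delta>0$ there is $C_\delta$ such that, for large $k$ and all $x$ and $n$,
$$\int_{B_{r_k}(x)}q_n\le\delta r_k^{d-1}+C_\delta\int_{B_{3r_k}(x)}\vartheta_n. \tag{24}$$
Suppose not. After rescaling and rotating we obtain a sequence $\hat u_k$ as above and a fixed $n$, with $\int_{B_1}q_n\ge\delta$ and $\int_{B_3}\vartheta_n\to0$.

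By (14) the diffuse interface of $\hat u_k$ in $B_3$ has volume at most $C\hat\varepsilon_k$. Hence the derivatives of $\hat u_k$ orthogonal to $n$ tend to zero in $L^1(B_3)$, and $\chi$ depends only on $x\cdot n$ there. Put
$$F_k(x):=\int_0^1e(\hat u_k)(x+tn)\,dt,$$
and let $F(x)\in\Sigma$ be the sum of the $\sigma_{ij}$ over the jumps of $\chi$ on the same segment. Along a subsequence almost all slices converge, so (B2) in one dimension gives $\liminf F_k\ge F$ almost everywhere in $B_1$.

On the other hand, the function $\psi(y):=|\{t\in(0,1)\mid y-tn\in B_1\}|$ is continuous with support in $\overline B_2$. Thus
$$\int_{B_1}F_k=\int\psi\,e(\hat u_k)\to\int\psi\,d\mu_\chi=\int_{B_1}F .$$
It follows that $F_k\to F$ in $L^1(B_1)$. This contradicts $\int_{B_1}q_n\ge\delta$ and proves (24).

The integrals on the left of (23) and (24) vanish unless $B_{2r_k}(x)$ meets $\mathcal D$. In that case $r_k^{d-1}\le C\mu_k(B_{3r_k}(x))$ by (16). Integrating over $x\in O^{r_k}$ and renaming $\delta$ gives (22). □

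Lemma 3.1 provides no rate, whereas the number of scales between $\ell_k$ and $1$ may be unbounded. The errors in a monotonicity formula for $u_k$ could therefore add up. We use instead an induction on scales, in which monotonicity is applied only to limit varifolds.

We need two results of Allard [1, 5.5 and 5.1] for a $(d-1)$-varifold $V$ with weight $\mu$ and locally bounded first variation.

- If the upper $(d-1)$-density of $\mu$ is positive $\mu$-almost everywhere, then $V$ is rectifiable.
- If $\|\delta V\|(\overline B_t(y))\le M\mu(\overline B_t(y))$ for $0<t\le t_0$, then $e^{Mt}t^{1-d}\mu(\overline B_t(y))$ is non-decreasing on $(0,t_0]$.

**Theorem 3.1** *Assume (21) and $\sup_k\varepsilon_k\|\dot u_k\|^2<\infty$. Then every limit of the varifolds $V_{u_k}$ is rectifiable and has density in $\Sigma\setminus\{0\}$ almost everywhere.*

**Proof:** Let $\omega_k:=|\varepsilon_k\dot u_k-\lambda_k|\,|\nabla u_k|\,dx$. By (10) we have $|\operatorname{div}\mathbf T(u_k)|\,dx\le\omega_k$. By (11) and Lemma 2.3 the masses $\omega_k(\Omega)$ are bounded.

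We also consider rescalings $x\mapsto(x-x_k)/\rho_k$ of subsequences, with $\rho_k\le1$ and $r_k/\rho_k\to0$. Here $\mu_k$ is multiplied by $\rho_k^{1-d}$ and $\omega_k$ by $\rho_k^{2-d}$. We keep the notation for the rescaled objects, so that (20), (22) and the bound on $\operatorname{div}\mathbf T$ remain valid.

We call such a sequence *admissible* on an open set $O$ if $V_{u_k}\to V$ and $\omega_k\to\omega$ there, for a varifold $V$ and a Radon measure $\omega$. The weight of $V$ is denoted by $\mu$. By (20) and (22) we then have $\|\delta V\|\le\omega$.

*Step 1. If the limit of an admissible sequence is rectifiable, then its density lies in $\Sigma\setminus\{0\}$.*

At $\mu$-almost every point the blow-ups of $V$ converge to a plane with multiplicity $\theta>0$. At almost every such point $\omega(\overline B_\rho)\le C\mu(\overline B_\rho)$ for small $\rho$, with $C$ depending on the point. A diagonal argument gives an admissible sequence on $\mathbb R^d$ which converges to this plane and has $\omega=0$.

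Let $n$ be the normal of the plane and write $x=x'+tn$. Varifold convergence gives $\vartheta_n\to0$ in $L^1_{loc}$. By (20) and (22), also
$$\mathbf T(u_k)-e(u_k)(I-n\otimes n)\to0\qquad\text{in }L^1_{loc}.$$
Choose $\psi\in C_c^\infty(-1,1)$ with $0\le\psi\le1$ and $\psi=1$ on $[-\frac12,\frac12]$, and set
$$f_k(x'):=\int\psi(t)\,e(u_k)(x'+tn)\,dt .$$
Then $f_k\to\theta$ in distributions. Integrating the tangential components of $\operatorname{div}\mathbf T(u_k)$ against $\psi$, we find
$$\nabla f_k=\operatorname{div}X_k+b_k,\qquad X_k,\,b_k\to0\ \text{ in }L^1_{loc}.$$

We now argue as in Allard's strong constancy lemma [2], see also [13]. Let $\varphi(x')$ be a cut-off function. Then $\nabla(\varphi f_k)=\operatorname{div}(\varphi X_k)+\tilde b_k$ with $\tilde b_k$ bounded in $L^1$. On a large $(d-1)$-torus, $\varphi f_k$ is the sum of its mean value and of
$$\Delta^{-1}\operatorname{div}\operatorname{div}(\varphi X_k)+\Delta^{-1}\operatorname{div}\tilde b_k .$$
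The first term tends to zero in distributions and, by the weak $L^1$ estimate for singular integrals, in measure. The second is precompact in $L^1$. Hence $f_k\to\theta$ locally in measure.

Since $\Sigma$ is closed under addition, $\operatorname{dist}(\cdot,\Sigma)$ is subadditive. We divide each normal line into intervals of length $r_k$ and average over the position of the division points. This gives
$$\operatorname{dist}(f_k(x'),\Sigma)\le\int_{|t|<1/2}q_n(x'+tn)\,dt+2\int_{1/4<|t|<1}e(u_k)(x'+tn)\,dt .$$
By (22) the right-hand side tends to zero in $L^1_{loc}$. Therefore $\theta\in\Sigma$.

*Step 2. A criterion for rectifiability.*

We call a pair $(x,\rho)$ *good* for $u_k$ if $x$ lies in the diffuse interface of $u_k$ and
$$\rho\,\omega_k(\overline B_t(x))\le\mu_k(\overline B_t(x))\qquad\text{for all }0<t\le\rho .$$
This notion is invariant under our rescalings, and a good pair remains good when $\rho$ is decreased. Suppose that, for some $c_1,\rho_0>0$ and all large $k$, an admissible sequence satisfies
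$$\mu_k(\overline B_\rho(x))\ge c_1\rho^{d-1}\qquad\text{for all good pairs with }r_k\le\rho\le\rho_0. \tag{25}$$
We claim that $V$ is rectifiable.

Fix an open set $O'\Subset O$ and a small $\rho>0$. By Besicovitch's covering theorem, the points $x\in O'$ for which $(x,\rho)$ is not good have $\mu_k$-measure at most $C'\rho$. Here $C'$ is independent of $k$ and $\rho$.

Let $Y_\rho$ be the closed set of accumulation points of sequences $x_k$ with $(x_k,\rho)$ good for $u_k$. A compact subset of $O'\setminus Y_\rho$ has a neighbourhood containing no such $x_k$ for large $k$. Hence $\mu(O'\setminus Y_\rho)\le C'\rho$. By (25), $\mu$ has positive lower density at every point of $Y_\rho\cap O'$. Letting $\rho\to0$, the claim follows from Allard's rectifiability theorem.

*Step 3. The original sequence satisfies (25) with $\rho_0=1$ and some $c_1>0$.*

Let $c_1$ be smaller than the constant in (16), and suppose that (25) fails for infinitely many $k$. Choose violating pairs $(x_k,\rho_k)$ such that $\rho_k$ is less than twice the infimum of all violating radii. By (16) we have $\rho_k\ge c\ell_k\gg r_k$.

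We rescale so that $(x_k,\rho_k)=(0,1)$. Then
$$\omega_k(\overline B_1)\le\mu_k(\overline B_1)<c_1,$$
and (25) holds with $\rho_0=\frac12$. A subsequence is thus admissible on $B_1$. By Steps 1 and 2 its limit is rectifiable with density at least $\sigma_*$. Since $(0,\frac14)$ is good, the limit satisfies
$$\mu(B_1)\le c_1,\qquad\|\delta V\|(B_1)\le c_1,\qquad\mu(\overline B_{1/4})\ge4^{1-d}c_1 .$$

By Besicovitch's theorem there are $M=M(d)$ and a point $y\in\overline B_{1/4}$ of density at least $\sigma_*$ such that
$$\|\delta V\|(\overline B_t(y))\le M\mu(\overline B_t(y))\qquad\text{for all }t\le\tfrac12 .$$
Monotonicity gives $c_1\ge\mu(\overline B_{1/2}(y))\ge c(d)\sigma_*$. This is false if $c_1$ was chosen smaller than $c(d)\sigma_*$.

Steps 3, 2 and 1, applied to the original sequence, prove the theorem. □

## 4 Convergence for large time steps

We now assume (7). Let $u^n$ solve $(\mathbf P^\tau)$ with $E(u^0)\le E_0$, and put
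$$\delta^n:=u^n-u^{n-1},\qquad D^n:=\tfrac\varepsilon\tau\|\delta^n\|^2 .$$
By (8) we have $D^n\le2(E(u^{n-1})-E(u^n))$, and hence
$$\sum_nD^n\le2E_0,\qquad\sum_n\|\delta^n\|^2\le2E_0\,\frac\tau\varepsilon\to0. \tag{26}$$
Outside the diffuse interfaces of $u^n$ and $u^{n-1}$ we have $|\delta^n|\le|\delta^n|^2$. So Lemma 2.3 gives
$$\|\delta^n\|_{L^1}\le C\big(\sqrt\varepsilon\|\delta^n\|+\|\delta^n\|^2\big)\qquad\text{for }n\ge2. \tag{27}$$

### 4.1 Discrete energy inequalities

Comparing $u^n$ with $u^{n-1}$ captures only half of the dissipation. To recover the other half we use a discrete form of De Giorgi's variational interpolation [5]. A localized version of that interpolation was used for the thresholding scheme in [19].

Fix $K\in\mathbb N$. For $1\le j\le K$ let $u^{n,j}$ be a step of length $s_j:=j\tau/K$ from $u^{n-1}$, where $u^{n,K}:=u^n$. We also set $u^{n,0}:=u^{n-1}$ and
$$\dot u^{n,j}:=\frac{u^{n,j}-u^{n-1}}{s_j},\qquad c_j:=\frac{j}{2K(j+1)}\ \ (j<K),\qquad c_K:=\frac12 .$$
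Note that $\sum_jc_j\to1$ as $K\to\infty$. Finally let
$$R^n(\phi):=\int\phi\big(e(u^n)-e(u^{n-1})\big)+\varepsilon\int\delta^n\cdot\partial_{\nabla\phi}u^n .$$

**Lemma 4.1** *Let $\phi\in C^2(\Omega)$, and let $\varepsilon$ be small depending on $K$.*

*i) For $1\le j\le K$ we have $\|u^{n,j}-u^{n-1}\|\le\|\delta^n\|$ and $\varepsilon\|\nabla(u^{n,j}-u^n)\|\le C\|\delta^n\|$.*

*ii) Let $\phi\ge\varepsilon$. If $\mathcal K=\mathcal G$, or if $\phi$ is constant, then*
$$R^n(\phi)+\tau\sum_{j=1}^Kc_j\int\phi\,\varepsilon|\dot u^{n,j}|^2\le KC_\phi\|\delta^n\|^2. \tag{28}$$

*iii) For either choice of $\mathcal K$, for $n\ge2$ and for $M\ge\max(\|\phi\|_\infty,\varepsilon)$,*
$$|R^n(\phi)|\le CM\big(\tau+E(u^{n-1})-E(u^n)\big)+C_\phi\|\delta^n\|^2. \tag{29}$$

**Proof:** Write $w=u^{n-1}$.

i) For $j<K$, adding the inequalities which compare $u^{n,j}$ and $u^n$ in their respective problems gives the first bound. For the second we test (9) for each of the two maps with the other one and add. The multipliers drop out, because in the constrained case both maps have mean $m$. The remaining terms are at most $C\|\delta^n\|^2$, since $\varepsilon^2/s_j\le1$.

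ii) Let $\mathcal K=\mathcal G$. We compare $u=u^{n,j}$ with the maps $z_b$ of Lemma 2.5 for $z=u^{n,j-1}$. By convexity,
$$|z_b-w|^2\le(1-\eta_b)|u-w|^2+\eta_b|z-w|^2 .$$
Integrating the minimality inequality with respect to $b$ yields
$$\int\phi\Big(e(u)+\frac{\varepsilon|u-w|^2}{2s_j}\Big)\le\int\phi\Big(e(z)+\frac{\varepsilon|z-w|^2}{2s_j}\Big)+\varepsilon\int(z-u)\cdot\partial_{\nabla\phi}u+C_\phi\|\delta^n\|^2 .$$
For constant $\phi$ this holds in the constrained case as well, by direct comparison with $z$.

By i) we may replace $\partial_{\nabla\phi}u$ by $\partial_{\nabla\phi}u^n$ at the cost of $C_\phi\|\delta^n\|^2$. Now we sum over $j$. The energies and the transport terms telescope, and
$$\tfrac12s_j^2\big(s_j^{-1}-s_{j+1}^{-1}\big)=\tau c_j\qquad\text{for }j<K .$$
This proves (28).

iii) Let $u=u^n$ and $z=w$ in Lemma 2.5. We claim that
$$E(u)\le E(z_b)+C(\tau+D^n). \tag{30}$$
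We may assume $E(z_b)\le E(u)$. The volume error $y=\int(z_b-u)$ satisfies $|y|\le\|\delta^n\|_{L^1}$. By (26) and (27) it is small and bounded by $C(\tau+D^n)$.

Let $\Psi$ be the diffeomorphism of Lemma 2.1 for $z_b$. Then
$$\|z_b\circ\Psi-w\|\le3\|\delta^n\|+\|u\circ\Psi-u\|,$$
and
$$\|u\circ\Psi-u\|^2\le C\min\big(|y|^2/\varepsilon,\ |y|\big)\le C\|\delta^n\|^2 .$$
The last inequality follows from (27), by distinguishing whether $\|\delta^n\|^2\le\varepsilon$ or not. Comparing $u$ with $z_b\circ\Psi$ proves (30).

We integrate (30) with respect to $b$ for the two weights $2M\pm\phi$ and use (19). This gives
$$R^n(2M\pm\phi)\le CM(\tau+D^n)+C_\phi\|\delta^n\|^2 .$$
Since $R^n(2M)=2M(E(u^n)-E(u^{n-1}))$, we obtain (29). □

### 4.2 Passage to the limit

Let $u_\varepsilon(0):=u^0$, and let $u_\varepsilon(t):=u^n$ for $t\in((n-1)\tau,n\tau]$.

**Theorem 4.1** *Let $d\ge2$ and $N\ge2$, let $W$ satisfy (1), and let $\mathcal K$ be $\mathcal G$ or $\mathcal G^m$. Let $\varepsilon\to0$ and let $\tau=\tau(\varepsilon)$ satisfy (7). Consider any solutions of $(\mathbf P^\tau)$ whose initial data $u^0_\varepsilon\in\mathcal K$ have bounded energy. Then, along a subsequence,*
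$$u_\varepsilon(t)\to\chi(t)\ \text{ in }L^1(\Omega),\qquad e(u_\varepsilon(t))\,dx\rightharpoonup\mu_t\qquad\text{for all }t\ge0,$$
*and $(\chi,\mu_t)$ solves $(\mathbf P_0)$. The first convergence is locally uniform in $t$.*

**Proof:** We denote by $u^j_\varepsilon$, $\dot u^j_\varepsilon$ and $\lambda^j_\varepsilon$ the piecewise constant functions of time formed from $u^{n,j}$, $\dot u^{n,j}$ and their multipliers. We set
$$J^j_\varepsilon:=-\varepsilon\sum_i(\dot u^j_\varepsilon)_i\,\nabla(u^j_\varepsilon)_i .$$
For $j=K$ the index is dropped. By (26) and Lemma 4.1 i),
$$\int_0^\infty\varepsilon\|\dot u_\varepsilon\|^2dt\le2E_0,\qquad\int_0^\infty\varepsilon\|\dot u^j_\varepsilon\|^2dt\le2K^2E_0. \tag{31}$$
In particular $J^j_\varepsilon$ is bounded in $L^2(0,\infty;L^1(\Omega))$.

*Step 1. Compactness.* We use (27) for $n\ge2$ and $\|\delta^1\|_{L^1}\le\|\delta^1\|$ for the first step. With (26) this gives
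$$\|u_\varepsilon(t)-u_\varepsilon(t')\|_{L^1}\le C\sqrt{|t-t'|+\tau}+C\sqrt{\tau/\varepsilon}.$$
By (B1) and the Arzelà-Ascoli argument a subsequence converges to some $\chi$ with property i).

By (29) and (31), the functions $t\mapsto\int\phi\,e(u_\varepsilon(t))$ have locally bounded variation, uniformly in $\varepsilon$. We apply Helly's theorem to a countable dense set of $\phi$ and obtain limits $\mu_t$ for all $t$. By (B2) we have $\mu_t\ge\mu_{\chi(t)}$, and in particular $|\nabla\chi_i(t)|\le C\mu_t$.

*Step 2. The varifolds.* For almost all $t$ we have $\liminf\varepsilon\|\dot u_\varepsilon(t)\|^2<\infty$ by Fatou's lemma. By Theorem 3.1, $\mu_t$ is then the weight of a rectifiable varifold $V_t$ with density in $\Sigma\setminus\{0\}$. We denote its unit normal by $\nu$.

A rectifiable varifold is determined by its weight. Hence $V_{u_\varepsilon(t)}\to V_t$ along every subsequence on which $\varepsilon\|\dot u_\varepsilon(t)\|^2\le M$. The times violating this bound have measure at most $2E_0/M$. So $V_{u_\varepsilon(t)}\to V_t$ locally in measure with respect to $t$.

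Lemma 3.1 applies to every sequence of the steps $u^{n,j}$. Thus $\int_\Omega\kappa\to0$ uniformly in $n$ and $j\ge1$. Moreover Lemma 4.1 i) and (26) give
$$\int_0^\infty\varepsilon\|\nabla(u^j_\varepsilon-u_\varepsilon)\|^2dt\le C\tau^2/\varepsilon^2\to0 .$$
Therefore, for each $j\ge1$, in the sense of measures in space and time,
$$\varepsilon\sum_i\nabla(u^j_\varepsilon)_i\otimes\nabla(u^j_\varepsilon)_i\rightharpoonup\nu\otimes\nu\,\mu,\qquad\mathbf T(u^j_\varepsilon)\rightharpoonup(I-\nu\otimes\nu)\,\mu. \tag{32}$$
Also $u^j_\varepsilon\to\chi$ in $L^1(\Omega)$, locally uniformly in time.

*Step 3. The motion law.* By (11) and (31) we may assume that $\lambda^j_\varepsilon\rightharpoonup\lambda^j$ in $L^2_{loc}$ and that $J^j_\varepsilon$ converges to a measure. For continuous $\xi$ of compact support,
$$|\xi\cdot J^j_\varepsilon|\le\varepsilon|\dot u^j_\varepsilon|\,|\partial_\xi u^j_\varepsilon| .$$
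By (31) and (32), the limit of $\iint\xi\cdot J^j_\varepsilon$ is bounded by $CK\|\xi\cdot\nu\|_{L^2(\mu)}$. Hence $J^j_\varepsilon\rightharpoonup v^j\mu$ for a normal field $v^j\in L^2(\mu)$.

The pointwise inequality $\varepsilon|\dot u^j_\varepsilon|^2\ge2\xi\cdot J^j_\varepsilon-\varepsilon|\partial_\xi u^j_\varepsilon|^2$ shows in the same way that, for continuous $\phi\ge0$,
$$\int_{t_1}^{t_2}\!\!\int\phi|v^j|^2d\mu_t\,dt\le\liminf\int_{t_1}^{t_2}\!\!\int\phi\,\varepsilon|\dot u^j_\varepsilon|^2dx\,dt. \tag{33}$$

We integrate (10) in time and pass to the limit. The multiplier term equals $\lambda^j_\varepsilon\cdot\int u^j_\varepsilon\operatorname{div}\xi$, a product of a weakly and a strongly convergent factor. For almost all $t$ we obtain
$$\delta V_t(\xi)=-\int v^j\cdot\xi\,d\mu_t-\sum_i\lambda^j_i\int\xi\cdot\nabla\chi_i. \tag{34}$$
The density $d\nabla\chi_i/d\mu_t$ is bounded. It is also normal to $V_t$, because the tangent planes of two rectifiable sets agree almost everywhere on their intersection. With $v:=v^K$ and $\lambda:=\lambda^K$, which do not depend on $K$, this proves ii) and (2).

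*Step 4. The transport equations.* For $\phi\in C^2_c(\Omega\times(0,T))$ let $\phi^n:=\phi(\cdot,n\tau)$. Summation by parts gives
$$\sum_nR^n(\phi^n)\to-\int(\partial_t\phi+\nabla\phi\cdot v)\,d\mu .$$
So (29) and (26) imply (4).

Next we split $\int\phi^n\delta^n$ as in (27). On the diffuse interfaces we use the Cauchy-Schwarz inequality and (14). With (26) this gives
$$\Big|\iint\chi_i\,\partial_t\phi\Big|=\lim\Big|\sum_n\int\phi^n\delta_i^n\Big|\le C\|\phi\|_{L^2(\mu)} .$$
Thus $\{\chi_i=1\}$ has locally finite perimeter in space and time. Its reduced boundary $\Gamma$ satisfies $\mathcal H^d\llcorner\Gamma\ll\mu$.

We conclude as in [25, 27]. Write $\mu=\theta\,\mathcal H^d\llcorner\Gamma+\mu^s$ with $\mu^s$ singular to $\mathcal H^d\llcorner\Gamma$. Then $\theta>0$ almost everywhere on $\Gamma$. By (4), the space-time divergence of $(v,1)\mu$ is a Radon measure.

At $\mathcal H^d$-almost every point $X\in\Gamma$ this divergence has mass $O(\rho^d)$ in $B_\rho(X)$, and the blow-ups of $(v,1)\mu$ converge to
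$$\theta(X)\,(v(X),1)\,\mathcal H^d\llcorner T_X\Gamma .$$
This limit is therefore divergence free, which forces $(v(X),1)\in T_X\Gamma$. That is equation (3).

*Step 5. The energy inequalities.* Let $\phi$ be a positive $C^2$ function of space and time, taken to be $1$ in the constrained case. We sum (28) with the weights $\phi^n$ over the steps between $t_1$ and $t_2$. The errors add up to at most $KC_\phi\tau/\varepsilon\to0$. By (33) we obtain
$$\int\phi\,d\mu_t\Big|_{t=t_1}^{t=t_2}+\sum_jc_j\int_{t_1}^{t_2}\!\!\int\phi|v^j|^2d\mu_t\,dt\le\int_{t_1}^{t_2}\!\!\int(\partial_t\phi+\nabla\phi\cdot v)\,d\mu_t\,dt. \tag{35}$$

If $\mathcal K=\mathcal G$, then (34) shows $v^j=v=H$. Letting $K\to\infty$ gives (6) for positive $\phi$, and by approximation for $\phi\ge0$. The choice $\phi=1$ gives (5).

If $\mathcal K=\mathcal G^m$, then (34) shows
$$(v^j-v)\,\mu_t=\sum_i(\lambda_i-\lambda_i^j)\nabla\chi_i .$$
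By (3) and the conservation of volume, $\int v\cdot\nabla\chi_i=0$ for almost all $t$. Hence $v^j-v$ is orthogonal to $v$ in $L^2(\mu_t)$, and $\int|v^j|^2d\mu_t\ge\int|v|^2d\mu_t$. Letting $K\to\infty$ in (35) gives (5). □

**Remark 4.1** *i) If $u^0_\varepsilon$ is a recovery sequence for a partition $\chi^0$, then $\chi(0)=\chi^0$ and $\mu_0=\mu_{\chi^0}$. For $m=\int\chi^0$, recovery sequences in $\mathcal G^m$ exist by (B3) and Lemma 2.1.*

*ii) The proof is the same on any rectangular torus. Without volume constraints, the even reflection of a minimizer on a box is a minimizer on the doubled torus. In that case the theorem also covers Neumann conditions on boxes, the setting of the computations in [8].*

*iii) We do not claim that the limit is unique, or that $\mu_t=\mu_{\chi(t)}$. Under volume constraints we have proved (4) and (5), but no analogue of (6).*

## 5 Sharpness and general surface tensions

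If $\tau$ is comparable to $\varepsilon$ or larger, then the length $\ell$ in Lemma 2.4 stays bounded away from zero. The scheme then erases small features in its first step.

**Theorem 5.1** *Let $W$ satisfy (1) and let $\alpha>0$. There is a partition $\chi^0$ with smooth interfaces and the following property. Let $\mathcal K$ be $\mathcal G$, or $\mathcal G^m$ with $m=\int\chi^0$. Let $\tau\ge\alpha\varepsilon$, and let $u^0_\varepsilon\in\mathcal K$ be a recovery sequence for $\chi^0$. Then all solutions of $(\mathbf P^\tau)$ satisfy*
$$\liminf_{\varepsilon\to0}\ \inf_{n\ge1}\|u^n_\varepsilon-\chi^0\|_{L^1}>0 .$$
*In particular no subsequence converges to a solution of $(\mathbf P_0)$ with initial value $\chi^0$.*

**Proof:** Start from a partition in which the phases $i\ne2$ are balls with disjoint closures, surrounded by phase $2$. Choose a ball $B_R$ contained in phase $2$. We obtain $\chi^0$ by assigning the concentric ball $B_\rho$, $\rho<R/4$, to phase $1$. The energy of $\chi^0$ is bounded above, and its volumes are bounded below, independently of $\rho$. So the constants in Lemma 2.4 do not depend on $\rho$.

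Since $\ell\ge\min(\alpha,1)$, we can fix $r\le R/2$, independent of $\rho$, such that (16) holds for all small $\varepsilon$. We then choose $\rho$ with $|B_\rho|<cr^d$, where $c$ is the constant in (16).

Suppose that steps $u=u^{n_\varepsilon}_\varepsilon$ with $n_\varepsilon\ge1$ converge to $\chi^0$ along a subsequence. They are continuous and eventually non-constant on $B_{2\rho}$. Hence their diffuse interfaces meet $B_{2\rho}$, and (16) gives
$$|B_R\cap\{u\ne p^2\}|\ge cr^d .$$
As $|\mathcal D|\le C\varepsilon$, the left-hand side converges to $|B_\rho|$. This is a contradiction.

The last assertion follows because a solution of $(\mathbf P_0)$ is continuous in $L^1$ at $t=0$. □

Finally we show that the class (1) produces all surface tensions which satisfy the strict triangle inequality.

**Corollary 5.1** *Let $\bar\sigma_{ij}=\bar\sigma_{ji}>0$, $i\ne j$, satisfy $\bar\sigma_{ij}<\bar\sigma_{ik}+\bar\sigma_{kj}$ for distinct $i,j,k$. Let $\chi^0$ be any partition of $\Omega$. Then $(\mathbf P_0)$ with the surface tensions $\bar\sigma_{ij}$ has a solution without volume constraints such that $\chi(0)=\chi^0$ and $\mu_0=\mu_{\chi^0}$. If all phases of $\chi^0$ have positive volume, the same holds with volume constraints.*

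**Proof:** By Theorem 4.1 and Remark 4.1 it suffices to find a potential satisfying (1) with $\sigma_{ij}=\bar\sigma_{ij}$. Let $Q$ be a closed cube centred at $(\bar\sigma_{ij})_{i<j}$ on which positivity and the triangle inequalities hold. For $b\in Q$ and $M\ge0$ set
$$W_{b,M}(\zeta):=\sum_{i<j}\Big(\frac{4b_{ij}}\pi\Big)^2\zeta_i\zeta_j+M\sum_{i<j<k}\zeta_i\zeta_j\zeta_k .$$
The edge from $p^i$ to $p^j$ has length $b_{ij}$ in the metric $\sqrt{2W_{b,M}}\,|d\zeta|$. So the resulting tensions satisfy $\sigma_{ij}(b,M)\le b_{ij}$. They are continuous in $b$ and non-decreasing in $M$.

Parametrize almost optimal paths by arc length in the metric of $W_{b,0}$. As $M\to\infty$ a subsequence converges uniformly. By lower semicontinuity, the length of the limit path in the metric of $W_{b,M_0}$ is at most $\lim_M\sigma_{ij}(b,M)$ for every $M_0$. The limit path must therefore run along the edges of $G$, and by the triangle inequalities its length is at least $b_{ij}$.

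Hence $\sigma(b,M)\to b$, and the convergence is uniform on $Q$ by Dini's theorem. For large $M$ the map $b\mapsto\bar\sigma+b-\sigma(b,M)$ sends $Q$ into itself. Brouwer's theorem gives a fixed point $b$, and there $\sigma(b,M)=\bar\sigma$. □
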